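\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Worst-case capacity for the storage of sparse correlated memories in a diluted autoassociative memory with selected connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many synapses a network of $N$ binary neurons needs in order to store $p\ll N$ patterns when nothing is assumed about their correlations and the connections may be selected. Let $I$ be the largest information content of a pattern, in nats per neuron, computed from the popularities of the neurons alone. For every set of patterns, a symmetric network with an average of $C=O(pI)$ connections per neuron makes all but $O(p)$ neurons stable in every pattern. In the limit of many patterns and sparse activity, $C=(2+\varepsilon)pI$ is enough for any fixed $\varepsilon>0$. After $O(p\ln^4N)$ neurons are removed, an asymmetric network obeying the same bounds has every pattern as a fixed point and, with high probability, retrieves it exactly in two updates from a random cue of any fixed positive strength. The constant $2$ is optimal: we construct patterns for which no neuron is stable with fewer than $(2-\varepsilon)pI$ inputs. For patterns of uniform sparseness $a\to0$, the worst-case capacity with optimal wiring is therefore $p/C\sim1/(2a\ln(1/a))$, the value found by Gardner for independent patterns with fixed wiring. If the wiring is fixed in advance, some correlated patterns require $C$ of order $p$ for exact stability, at any sparseness and under any learning rule.
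\end{abstract}

\section{Introduction}

An autoassociative network keeps memories as stable states of its dynamics and recovers them from degraded cues \citep{Hopfield}. Its main cost is synapses, and sparse activity lowers this cost greatly. If each neuron is active with a small probability $a$, independently in each of $p$ patterns, then about $2pa\ln(1/a)$ connections per neuron are needed, or two synapses for each nat stored \citep{Gardner,Tsodyks}. The contents of a semantic memory are far from independent. Concepts share features, features come in clusters, and a few features are much more common than the rest. We would like to know whether the economy of sparse coding survives such structure.

Work on this question has mostly proceeded one ensemble at a time, covering hierarchical patterns \citep{Parga,Heydenreich}, spatial and Markov correlations \citep{Monasson,Lowe} and block correlations \citep{Callegaris}. A general law was proposed by \citet{KT} and \citet{Kropff}. They describe a neuron by its \emph{popularity}, the fraction of patterns in which it fires, and find that the connectivity required by a memory is, up to logarithms, the product of $p$ and an information content determined by popularities. \citet{Kropff} argues that modulating the weights by popularity extends this law to any distribution of patterns. The derivation is a mean field calculation for randomly wired networks, and it treats different neurons as statistically independent. It therefore leaves out the clustering of features.

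The classical method that needs no statistical assumption is the projection rule \citep{Personnaz,Kanter}. Linear algebra shows that all but $p$ neurons can be stabilized with $p$ inputs each. This bound gains nothing from sparseness, and we know of no earlier improvement valid for all sets of patterns. The selection of connections has been studied as a way of raising the capacity for random patterns \citep{Bouten,Chechik,Knoblauch,Emina}. Worst-case memorization bounds are known for feedforward networks with hidden layers \citep{Vershynin}, which are free to recode their input. In an autoassociative memory the patterns prescribe the state of every neuron.

Here we prove a law $C\propto pI$ for arbitrary patterns, with selected connections and with $I$ measured in Shannon's sense, and we determine its optimal constant in the sparse limit. The results concern networks with many more neurons than patterns. They exempt $O(p)$ neurons from stability and $O(p\ln^4N)$ from retrieval. We also show that two of these conditions cannot be dropped: the connections must depend on the patterns, and a number of neurons of order $p$ must be exempted.

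Section \ref{model} introduces the network and the measure of information. Section \ref{stability} obtains the upper bound on connectivity (Theorem \ref{th:store}), and section \ref{retrieval} obtains retrieval from weak cues at the same cost (Theorem \ref{th:retrieve}). Section \ref{hard} constructs patterns that attain the bound (Theorem \ref{th:lower}) and patterns that defeat fixed wiring (Proposition \ref{pr:fixed}).

\section{The model}
\label{model}

The network has $N\ge2$ neurons with states $\sigma_i\in\{0,1\}$, real weights $J_{ij}$ with $J_{ii}=0$, and thresholds $U_i$. All neurons are updated together at zero temperature,
\begin{equation}
\sigma_i(t+1)=\Theta\big[h_i(\sigma(t))-U_i\big],\qquad h_i(\sigma)=\sum_jJ_{ij}\sigma_j,
\end{equation}
where $\Theta[x]=1$ for $x>0$ and $\Theta[x]=0$ otherwise. A \emph{synapse} is an ordered pair $(i,j)$ with $J_{ij}\ne0$, and $C$ is the number of synapses divided by $N$.

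The patterns $\xi^1,\dots,\xi^p$ are arbitrary elements of $\{0,1\}^N$. We call neuron $i$ \emph{stable} if
\begin{equation}
\Theta\big[h_i(\xi^\mu)-U_i\big]=\xi_i^\mu\qquad\text{for every }\mu .
\end{equation}
The popularity of a neuron and the overall sparseness are
\begin{equation}
a_i=\frac1p\sum_\mu\xi_i^\mu,\qquad a=\frac1N\sum_ia_i .
\end{equation}
A neuron that never fires needs no synapses, so we suppose $a_i>0$ for all $i$. We define the \emph{information content} $I_\mu$ of a pattern, and its largest value $I$, by
\begin{equation}
g_i=\ln\frac{e}{a_i},\qquad I_\mu=\frac1N\sum_ig_i\xi_i^\mu,\qquad I=\max_\mu I_\mu .
\end{equation}
Note that $1\le g_i\le\ln(ep)$. The average of $I_\mu$ over patterns is $N^{-1}\sum_ia_i\ln(e/a_i)$, which for small popularities is the mean entropy of a neuron. In particular $a\le I$. If every popularity, and the fraction of active neurons in every pattern, equals $a$, then $I=a\ln(e/a)$. The quantity $I_f$ of \citet{Kropff} is different: it averages $a_i(1-a_i)$ over the active neurons, and in this uniform case it lacks the logarithm.

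Our upper bounds are expressed through
\begin{equation}
C_*(\varepsilon,K)=(2+\varepsilon)\,pI+K\Big(pa+\min\big\{pI,\ \sqrt p\,\ln(ep)\big\}\Big).\label{eq:cstar}
\end{equation}
For all patterns, $C_*\le(2+\varepsilon+2K)pI$. By the \emph{sparse limit} we mean any limit in which
\begin{equation}
I/a\to\infty,\qquad I\sqrt p/\ln(ep)\to\infty ,\label{eq:sparse}
\end{equation}
so that $C_*=(2+\varepsilon+o(1))pI$. The first condition holds when, for each fixed $x>0$, the neurons with $a_i>x$ carry a vanishing share of the activity. This includes power law distributions of popularity with exponent above $2$ and lower cutoff tending to zero. The second condition holds if, as usual, $p\to\infty$ is taken before $a\to0$.

\section{Pruning analysis for the stability of patterns}
\label{stability}

We start from a projection rule modulated by popularity, which gives neuron $i$ a signal close to $g_i$. A rough calculation suggests how far it can be pruned. Deleting synapses at random, with suitable probabilities, leaves about $p/v$ of them and creates noise of variance at most $vg_iNI$, where $v$ is a free parameter. With the threshold just below the signal, a silent neuron then fires with probability about $\exp(-g_i/(2vNI))$. For $1/v=2NI$ this is less than $a_i$, and about $2pNI$ synapses remain. To turn this into a proof of exact stability we show that each expected error can be prevented at the cost of a bounded number of further synapses.

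Sampling the entries of a matrix according to their squares is due to \citet{AM}. The principle that a small number of violated constraints can be enforced exactly comes from discrepancy theory \citep{LM,Bansal}, and \citet{RR} apply it to sparse approximation. Their bounds lose constant factors that matter here, so we prove the version we need. It combines pessimistic estimators \citep{Raghavan,HO} with the dimension count behind sub-isotropic rounding \citep{BG,Bansal}.

\subsection{Rounding under linear constraints}

\begin{lemma}\label{le:round}
Let $\eta>1$ and $M=\eta/(\eta-1)$. Suppose that $\pi\in[0,1]^n$ satisfies a system of $k$ linear equations and finitely many inequalities $t^c\cdot x\le\theta_c$. Put
\begin{equation}
\Phi_c(x)=e^{-\theta_c}\prod_{l=1}^n\big(1-x_l+x_le^{\eta t^c_l}\big)^{1/\eta}.
\end{equation}
Then the system has a solution in $[0,1]^n$ whose number of nonzero coordinates is at most
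\begin{equation}
\sum_l\pi_l+M\Big(k+\sum_c\Phi_c(\pi)\Big).\label{eq:support}
\end{equation}
\end{lemma}

\begin{proof}
For $\delta>0$, let $x$ minimize
\[
\Psi(x)=\sum_lx_l+M\sum_c\Phi_c(x)+\delta\sum_lx_l(1-x_l)
\]
over the solutions in $[0,1]^n$. Let $F=\{l:0<x_l<1\}$, and let $k'$ be the number of inequalities that are tight at $x$. Since $1-y+ye^z\ge e^{yz}$ for $y\in[0,1]$, each tight inequality has $\Phi_c(x)\ge1$. Hence $k'\le\sum_c\Phi_c(x)$.

Let $V$ be the space of directions supported on $F$ that preserve the equations and the tight inequalities. Its dimension is at least $|F|-k-k'$. Small displacements in $V$ are feasible, so the Hessian of $\Psi$ is nonnegative on $V$.

Write $z^c=\nabla\ln\Phi_c(x)$. The Hessian of $\ln\Phi_c$ is diagonal with entries $-\eta(z^c_l)^2$. In terms of the positive semidefinite matrix $Z=\sum_c\Phi_c(x)z^c(z^c)^{\mathsf T}$, the Hessian of $\sum_c\Phi_c$ is thus $Z-\eta\,\mathrm{diag}(Z)$. It follows that
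\[
u^{\mathsf T}Zu\ge\eta\,u^{\mathsf T}\Delta u\quad\text{for }u\in V,\qquad
\Delta=\mathrm{diag}\Big(Z_{ll}+\frac{2\delta}{\eta M}\Big).
\]
The $F\times F$ block of $\Delta^{-1/2}Z\Delta^{-1/2}$ therefore has at least $\dim V$ eigenvalues that are at least $\eta$. It is positive semidefinite with trace at most $|F|$. So $\dim V\le|F|/\eta$, which gives $|F|\le M(k+k')$.

The number of nonzero coordinates of $x$ is at most
\[
\sum_lx_l+|F|\le\Psi(x)+Mk\le\Psi(\pi)+Mk .
\]
This exceeds Eq.~\ref{eq:support} by at most $\delta n/4$. As the count is an integer, a small enough $\delta$ gives the claim.
\end{proof}

\subsection{Popularity-modulated pruning}

In the next lemma the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{le:prune}
Let $0<\varepsilon\le1/8$, and let $W$ be an $N\times N$ matrix with zero diagonal whose nonzero columns lie in a set $B$. Let $\cI>0$ satisfy $\sum_{j\in B}g_j\xi_j^\mu\le\cI$ for all $\mu$. Suppose that each neuron $i$ of a set $A$ has a number $b_i\ge1-\varepsilon$ with
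\begin{equation}
\sum_jW_{ij}\xi_j^\mu=b_ig_i\xi_i^\mu\qquad\text{for all }\mu.\label{eq:exact}
\end{equation}
Put $R=\sum_{ij}W_{ij}^2/(g_ig_j)$ and $\|W\|_1=\sum_{ij}|W_{ij}|$. Then there is a network in which every neuron of $A$ is stable, with at most
\begin{equation}
(2+O(\varepsilon))R\cI+O(\varepsilon^{-2})\big(paN+\min\{R\cI,\|W\|_1\}\big)\label{eq:count}
\end{equation}
synapses. Its matrix $J$ vanishes wherever $W$ does, and is symmetric if $W$ is.
\end{lemma}

\begin{proof}
Obtain $W'$ from $W$ by deleting the entries with $|W_{ij}|<\varepsilon g_ig_j/\cI$. In each pattern this changes the field of neuron $i$ by at most $\varepsilon g_i$. For $i\in A$ the field is now at least $(1-2\varepsilon)g_i$ when $\xi_i^\mu=1$, and at most $\varepsilon g_i$ when $\xi_i^\mu=0$. Also
\begin{equation}
\|W'\|_1\le\min\{R\cI/\varepsilon,\ \|W\|_1\}.\label{eq:l1}
\end{equation}
Set
\[
\eta=1+\varepsilon,\qquad\lambda=\frac2{1-4\varepsilon},\qquad
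\frac1v=\frac\eta2\lambda^2e^{\eta\lambda\varepsilon}\,\cI=(2+O(\varepsilon))\cI,
\]
\[
\pi_{ij}=\min\Big\{1,\ \frac{(W'_{ij})^2}{vg_ig_j}+\frac{|W'_{ij}|}\varepsilon\Big\}.
\]
Where $\pi_{ij}\in\{0,1\}$ we take $J_{ij}=W'_{ij}$. Elsewhere we take $J_{ij}=W'_{ij}x_{ij}/\pi_{ij}$ with a variable $x_{ij}\in[0,1]$. If $W$ is symmetric, $x_{ij}$ and $x_{ji}$ are the same variable. The choice $x=\pi$ gives back $W'$.

We impose one constraint for each $i\in A$ and each $\mu$. If $\xi_i^\mu=1$, we require that $h_i(\xi^\mu)$ keep the value it has at $x=\pi$. This makes at most $paN$ equations. If $\xi_i^\mu=0$, we require that it rise by at most $(1-4\varepsilon)g_i$, that is,
\[
\sum_jt_jx_{ij}\le\sum_jt_j\pi_{ij}+2g_i,\qquad t_j=\lambda W'_{ij}\xi_j^\mu/\pi_{ij},
\]
where $j$ runs over the variables in row $i$. Any solution makes the neurons of $A$ stable with $U_i=(1-5\varepsilon/2)g_i$.

The definition of $\pi_{ij}$ gives $|t_j|\le\lambda\varepsilon$ and $\sum_j\pi_{ij}t_j^2\le\lambda^2vg_i\cI$. From $\ln(1+z)\le z$ and $e^z-1-z\le z^2e^{|z|}/2$, the function $\Phi$ of this inequality satisfies
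\[
\ln\Phi(\pi)\le-2g_i+\frac1\eta\sum_j\pi_{ij}\big(e^{\eta t_j}-1-\eta t_j\big)
\le-2g_i+\frac\eta2e^{\eta\lambda\varepsilon}\lambda^2vg_i\cI=-g_i .
\]
Thus $\Phi(\pi)\le a_i$, and the sum over all inequalities is at most $paN$. We now apply Lemma \ref{le:round}. Each variable accounts for at most two synapses, so the number of synapses is at most
\[
\sum_{ij}\pi_{ij}+4\,\frac{1+\varepsilon}\varepsilon\,paN\le\frac Rv+\frac{\|W'\|_1}\varepsilon+\frac5\varepsilon\,paN .
\]
Together with Eq.~\ref{eq:l1} this gives Eq.~\ref{eq:count}.
\end{proof}

\subsection{The pruned projection rule}

Let $P$ be the orthogonal projection of $\R^N$ onto the span of the $p$ vectors $(\sqrt{g_i}\,\xi_i^\mu)_{i\le N}$, and put
\begin{equation}
W_{ij}=\sqrt{g_ig_j}\,P_{ij}\quad(i\ne j),\qquad W_{ii}=0 .
\end{equation}
Since $P$ fixes these vectors, Eq.~\ref{eq:exact} holds with $b_i=1-P_{ii}$. The correlations affect the rest of the argument only through the identity
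\begin{equation}
\sum_{ij}P_{ij}^2=\sum_iP_{ii}=\operatorname{rank}P\le p .
\end{equation}
It shows that $A=\{i:P_{ii}\le\varepsilon\}$ omits at most $p/\varepsilon$ neurons, that $R\le p$, and, by the Cauchy--Schwarz inequality, that $\|W\|_1\le N\sqrt p\,\ln(ep)$. We apply Lemma \ref{le:prune} with $B$ the set of all neurons and $\cI=NI$. After dividing $\varepsilon$ by an absolute constant, we have proved the following.

\begin{theorem}\label{th:store}
For every $\varepsilon>0$ there is a constant $K$ with the following property. For all $N$, $p$ and all patterns $\xi^1,\dots,\xi^p\in\{0,1\}^N$, there is a symmetric network without self-couplings, with $C\le C_*(\varepsilon,K)$, in which all but at most $Kp$ neurons are stable. In particular $C=O(pI)$ always suffices, and $C=(2+\varepsilon+o(1))pI$ suffices in the sparse limit.
\end{theorem}

\section{The retrieval from weak cues}
\label{retrieval}

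Stability does not ensure that a memory can be reached. Given $0<\rho\le1$, we define a \emph{cue of strength $\rho$} for pattern $\mu$ as follows. Independently for each neuron, $\sigma_i(0)$ is set to $\xi_i^\mu$ with probability $\rho$, and otherwise is drawn afresh, being $1$ with probability $a_i$. For small $\rho$ the cue is mostly spontaneous activity.

The plan is to choose a small set of the existing neurons, the \emph{hub}, and to give it enough internal connections to find its correct state in one update. All other neurons receive their inputs from the hub. Fix $0<\varepsilon\le1/8$ and put
\begin{equation}
L=\ln N,\qquad\tau=\frac{\rho^2}{600L},\qquad s=\varepsilon\tau,\qquad\ell=\frac{s\tau}{16L}.
\end{equation}
We will be allowed to remove $Kp\ln^4N$ neurons, with $K$ depending on $\varepsilon$ and $\rho$. We may therefore assume that $p\le N$ and that $N$ is large in terms of $\varepsilon$ and $\rho$, since otherwise all neurons can be removed. In particular $g_i\le2L$.

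\subsection{Removing idiosyncratic neurons}

For a set $S$ of neurons, let $P^S$ be the orthogonal projection of $\R^S$ onto the span of the vectors $(\sqrt{g_i}\,\xi_i^\mu)_{i\in S}$. A large value of $P^S_{ii}$, the leverage of neuron $i$, means that its activity is poorly supported by the others. Starting from all $N$ neurons, we remove one at a time any neuron with $P^S_{ii}>\ell$, until there is none. A related procedure that reweights rather than removes appears in \citet{Cohen}.

To count the removals, let $\Lambda_S$ be the set of integer combinations of the same vectors. It is a sublattice of $\bigoplus_{i\in S}\sqrt{g_i}\,\Z$. Let $D(S)$ be the Gram determinant of a basis of $\Lambda_S$, with $D(S)=1$ in rank zero. The Cauchy--Binet formula and $g_i\ge1$ give $D(S)\ge1$. Initially $D(S)\le(2NL)^p$, by Hadamard's inequality applied to a maximal independent family of the vectors, which generates a sublattice of finite index.

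Deleting coordinate $i$ maps $\Lambda_S$ onto $\Lambda_{S\setminus i}$. If $P^S_{ii}<1$, this map is injective, and the formula for the determinant of a rank one update gives
\[
D(S\setminus i)=(1-P^S_{ii})D(S).
\]
If $P^S_{ii}=1$, the rank drops by one. The kernel is then generated by a vector along coordinate $i$ of length $k\sqrt{g_i}$, with $k$ a positive integer, and $D(S\setminus i)=D(S)/(k^2g_i)\le D(S)$. The second case occurs at most $p$ times and the first at most $p\ln(2NL)/\ell$ times. The number of removed neurons is thus at most
\begin{equation}
3pL/\ell=O\big(\varepsilon^{-1}\rho^{-4}\,p\ln^4N\big).\label{eq:removed}
\end{equation}

From now on $S$ is the final set, which we may assume nonempty. Take a matrix whose $r\le p$ columns are an orthonormal basis of the range of $P^S$, and call its rows $u_i\in\R^r$. There are vectors $z^\mu\in\R^r$ such that
\begin{equation}
\sum_{i\in S}u_iu_i^{\mathsf T}=\mathrm{Id},\qquad|u_i|^2\le\ell,\qquad
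u_i\cdot z^\mu=\sqrt{g_i}\,\xi_i^\mu,\qquad|z^\mu|^2\le NI .
\end{equation}

\subsection{Reading from a hub}

Place each neuron of $S$ in the hub $H$ independently with probability $s$, and let $\Gamma=\sum_{j\in H}u_ju_j^{\mathsf T}$. We use the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp}: if a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\ell$ has mean $s\,\mathrm{Id}$, then its eigenvalues lie in $[(1-\varepsilon)s,(1+\varepsilon)s]$ except with probability at most $2r\exp(-\varepsilon^2s/(3\ell))$. Here $s/\ell\ge L^2$, so this probability tends to zero. By Markov's inequality $|H|\le4sN$ with probability at least $3/4$. We fix an $H$ with both properties. Then
\begin{equation}
\sum_{j\in H}g_j\xi_j^\mu=(z^\mu)^{\mathsf T}\Gamma z^\mu\le\cI,\qquad\cI\equiv(1+\varepsilon)sNI .\label{eq:hubinfo}
\end{equation}
For $i,j\in S$ let $Q_{ij}=u_i^{\mathsf T}\Gamma^{-1}u_j$. From the definition of $\Gamma$,
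\begin{equation}
\sum_{j\in H}Q_{ij}\sqrt{g_j}\,\xi_j^\mu=\sqrt{g_i}\,\xi_i^\mu,\qquad
\sum_{j\in H}Q_{ij}^2=Q_{ii},\qquad\sum_{i\in H}Q_{ii}=r,\label{eq:q1}
\end{equation}
and from the lower bound on its eigenvalues,
\begin{equation}
|Q_{ij}|\le\frac{2\ell}s=\frac\tau{8L},\qquad
\sum_{i\in S}Q_{ii}=\tr\Gamma^{-1}\le\frac p{(1-\varepsilon)s}.\label{eq:q2}
\end{equation}

We apply Lemma \ref{le:prune} with $A=S\setminus H$ and $B=H$, taking $W_{ij}=\sqrt{g_ig_j}\,Q_{ij}$ on $A\times B$ and zero elsewhere. Eq.~\ref{eq:exact} holds with $b_i=1$, and $R\le p/((1-\varepsilon)s)$. The size of the hub cancels from the two quantities that determine the cost:
\[
R\cI\le(1+3\varepsilon)pNI,\qquad
\|W\|_1\le\ln(ep)\sqrt{N|H|R}\le3N\sqrt p\,\ln(ep).
\]
So the neurons of $S\setminus H$ can be made stable, with inputs from $H$ only, using at most
\begin{equation}
N\,C_*\big(O(\varepsilon),O(\varepsilon^{-2})\big)\label{eq:spokes}
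\end{equation}
synapses.

\subsection{Wiring the hub}

For distinct $i,j\in H$ let $w_{ij}=\sqrt{g_j/g_i}\;Q_{ij}/(1-Q_{ii})$, and let $w_{ii}=0$. By Eq.~\ref{eq:q1} and linearity, $\sum_{j\in H}w_{ij}\bar\sigma_j=\bar\sigma_i$ for every $\bar\sigma$ in the convex hull of the patterns. Since $w_{ij}^2\le4g_jQ_{ij}^2\le8LQ_{ij}^2$, Eqs.~\ref{eq:q1} and \ref{eq:q2} give
\begin{equation}
|w_{ij}|\le\tau,\qquad\sum_jw_{ij}^2\le\tau,\qquad\sum_{i,j\in H}w_{ij}^2/g_j\le4p .
\end{equation}
Delete the entries with $|w_{ij}|<\rho g_j/(4\cI)$. Keep each of the others independently with probability
\[
\pi_{ij}=\min\{1,\ \cI w_{ij}^2/(\tau g_j)\},
\]
and if it is kept give it the weight $J_{ij}=w_{ij}/\pi_{ij}$. The expected number of synapses inside the hub is at most $4p\cI/\tau\le5\varepsilon pNI$.

Let $\sigma$ be a random binary state with independent coordinates, independent of these weights, whose mean $\bar\sigma$ lies in the convex hull of the patterns. For $i\in H$ the field $h_i(\sigma)$ is a sum of independent terms. By Eq.~\ref{eq:hubinfo} its mean is within $\rho/4$ of $\bar\sigma_i$. Each term is either $0$ or $w_{ij}/\pi_{ij}$, which has modulus at most $4\tau/\rho$. The variance of the sum is at most
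\[
\sum_{j\in H}\bar\sigma_j\big(w_{ij}^2+\tau g_j/\cI\big)\le2\tau .
\]
Bernstein's inequality, over the randomness of both $J$ and $\sigma$, yields
\begin{equation}
\Pr\big(|h_i(\sigma)-\bar\sigma_i|\ge\rho/2\big)\le2\exp\Big(-\frac{(\rho/4)^2}{2(2\tau+\tau/3)}\Big)\le2N^{-8}.\label{eq:bern}
\end{equation}

We use this for $2p$ choices of $\sigma$: the patterns themselves and their cues. The cue for pattern $\mu$ has mean $\bar\sigma_i=\rho\xi_i^\mu+(1-\rho)a_i$. This lies in the convex hull because the vector of popularities is the average of the patterns. With the thresholds
\[
U_i=\rho/2+(1-\rho)a_i\qquad(i\in H),
\]
in all $2p$ cases $\bar\sigma_i$ is on the correct side of $U_i$, at distance at least $\rho/2$.

For given weights, let $f(J)$ be the sum over the $2p$ cases of the probability that some hub neuron is updated to a wrong value. By Eq.~\ref{eq:bern} its expectation is at most $4N^{-6}$. Markov's inequality provides one realization of $J$ with $f(J)\le12N^{-6}\le N^{-5}$ and at most $15\varepsilon pNI$ synapses inside the hub. When $\sigma$ is a pattern, the probability of error given $J$ is $0$ or $1$, so it is $0$. All hub neurons are therefore stable.

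Starting from a cue, the hub is correct after one update with probability at least $1-N^{-5}$. Every neuron of $S$ is stable and has inputs only from $H$, so from then on each update returns the whole pattern. Collecting Eqs.~\ref{eq:removed} and \ref{eq:spokes}, and dividing $\varepsilon$ by an absolute constant, we obtain our second result.

\begin{theorem}\label{th:retrieve}
For every $\varepsilon>0$ and $0<\rho\le1$ there is a constant $K$ with the following property. For all $N\ge2$, $p$ and all patterns $\xi^1,\dots,\xi^p\in\{0,1\}^N$, one can remove at most $Kp\ln^4N$ neurons and connect the remaining set $S$ with at most $NC_*(\varepsilon,K)$ synapses, in general asymmetric and without self-couplings, so that:
\begin{enumerate}
\item every pattern, restricted to $S$, is a fixed point;
\item for each $\mu$, starting from a cue of strength $\rho$, with probability at least $1-N^{-5}$ the state equals $\xi^\mu$ on $S$ at all times $t\ge2$.
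\end{enumerate}
\end{theorem}

The removed fraction of the network vanishes when $p\ln^4N\ll N$. No separation between patterns is assumed, because patterns too similar to be told apart by a cue end up differing only on removed neurons. The leading term $2pI$ does not depend on the strength of the cue.

\section{The storage of the hardest patterns}
\label{hard}

For random patterns, a neuron can save synapses by selecting partners that happen to be unusually correlated with it. To show that the constant $2$ cannot be lowered we must exclude this saving. We join two families of patterns. A large algebraic family makes all pairs of neurons equally weakly correlated, which limits the signal. A small random family then produces noise that no choice of inputs can avoid.

Fix $0<\delta\le1/20$. Let $q$ be a large prime and $m\ge17$ an odd integer, and put
\begin{equation}
T=q^m,\qquad n=qT,\qquad n'=\lceil\delta n\rceil,\qquad p=n+n',\qquad
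p\le N\le\min\{p^{1.1},\ p\,e^{q^\delta}\}.\label{eq:param}
\end{equation}
Up to Theorem \ref{th:lower}, asymptotic notation refers to $q\to\infty$ with $\delta$ fixed, uniformly in $m$ and $N$.

\subsection{Patterns with flat correlations}

We first need $N$ points of $\F_q^{2m}$ with no three on a line. If $\nu\in\F_q$ is not a square, the set $\{(x,y,x^2-\nu y^2)\}\subset\F_q^3$ has $q^2$ points and meets each line at most twice, because $x^2-\nu y^2$ has no nontrivial zero. A product of such sets has the same property, since every line projects injectively to a line in some factor. The product of $\lfloor2m/3\rfloor$ copies has at least $q^{4(m-1)/3}\ge q^{1.1(m+2)}\ge N$ points.

Identifying $\F_q^{2m}$ with $\F_{q^m}^2$, we assign a different one of these points $(\alpha_i,\beta_i)$ to each neuron. Let $c_i\in\F_q$ be independent and uniform, let $\Tr$ be the trace from $\F_{q^m}$ to $\F_q$, and put
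\begin{equation}
f_i(t)=\Tr(\alpha_it^2+\beta_it)+c_i .
\end{equation}
The same functions underlie the mutually unbiased bases of \citet{WF}. The $n$ \emph{algebraic patterns} are indexed by $(t,y)\in\F_{q^m}\times\F_q$, and neuron $i$ is active in pattern $(t,y)$ when $f_i(t)=y$. In the $n'$ \emph{random patterns} all entries are independent and equal to $1$ with probability $1/q$.

Let $X_i$ be the set of algebraic patterns in which neuron $i$ is active, so that $|X_i|=T$. Write $\omega=q^{(m-1)/2}=T/\sqrt n$. For a nondegenerate quadratic form over $\F_q$ in an odd number $m$ of variables, each value is taken $q^{m-1}$ or $q^{m-1}\pm\omega$ times \citep[Theorem 6.27]{Lidl}. The form $\Tr(\alpha t^2)$ is nondegenerate for $\alpha\ne0$. Completing the square, or using linearity if $\alpha=0$, we see that for $(\alpha,\beta)\ne(0,0)$ the number of zeros of $\Tr(\alpha t^2+\beta t)+c$ is within $\omega$ of $T/q$. It follows that for distinct $i,j,l$,
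\begin{equation}
\big||X_i\cap X_j|-T/q\big|\le\omega,\qquad
\big||X_i\cap X_j\cap X_l|-T/q^2\big|\le2\omega .\label{eq:flat}
\end{equation}
The first bound is immediate. For the second, consider the $q+1$ nontrivial combinations of $f_i-f_j$ and $f_i-f_l$ over $\F_q$, up to scalar multiples. Each has $(\alpha,\beta)\ne(0,0)$, as the three points are not collinear. A common zero of the two differences is a zero of all these combinations, while any other $t$ is a zero of exactly one. Hence $T+q|X_i\cap X_j\cap X_l|$ is within $(q+1)\omega$ of $(q+1)T/q$, as required.

\subsection{The limit on the signal}

Suppose that neuron $i$ is stable with weights $w_j=J_{ij}$. These are not all zero, and we scale them so that $\sum_j|w_j|=\sqrt n$. Introduce the centered field
\[
\varphi(\sigma)=\sum_jw_j(\sigma_j-1/q).
\]
There is a number $\theta$ such that $\varphi(\xi^\mu)>\theta$ exactly when $\xi_i^\mu=1$. For a set $X$ of algebraic patterns, write $\varphi(X)$ for the sum of $\varphi$ over $X$.

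Since $w_i=0$, Eq.~\ref{eq:flat} gives $|\varphi(X_i)|\le\omega\sqrt n=T$. The sum of $\varphi$ over all algebraic patterns is zero. Averaging over $X_i$ and over its complement, we conclude that
\begin{equation}
-1\le\theta<1 .\label{eq:theta}
\end{equation}
The individual weights are also restricted. For $j\ne i$, Eq.~\ref{eq:flat} gives
\[
\big|\varphi(X_j)-(1-1/q)w_j|X_j|\big|\le T,\qquad
\big|\varphi(X_i\cap X_j)-(1-1/q)w_j|X_i\cap X_j|\big|\le3T .
\]
The set $X_i\cap X_j$ has at least $T/(2q)$ elements, and $\varphi>-1$ on it. So $(1-1/q)w_j\ge-1-6q$. The set $X_j\setminus X_i$ has at least $T/2$ elements, and $\varphi<1$ on it. Subtracting the two estimates gives $(1-1/q)w_j\le9$. For large $q$ we thus have
\begin{equation}
w_i=0,\qquad\sum_j|w_j|=\sqrt n,\qquad-8q\le w_j\le16 .\label{eq:adm}
\end{equation}

\subsection{The unavoidable noise}

Let $C_0=\lfloor2(1-6\delta)T\ln q\rfloor$. Call a pair $(i,w)$ \emph{admissible} if it satisfies Eq.~\ref{eq:adm} and $w$ has at most $C_0$ nonzero entries. We first show that for each fixed admissible pair a random pattern $\xi$ satisfies
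\begin{equation}
\Pr\big(\xi_i=0,\ \varphi(\xi)>1\big)>\zeta,\qquad\zeta\equiv q^{2\delta-1}.\label{eq:tail}
\end{equation}

Put $\gamma=(1+\delta)/\sqrt n$, so that $q\gamma\to0$. Consider the tilted law in which the $\xi_j$ with $w_j\ne0$ are independent with means $\tilde a_j=1/q+\gamma\operatorname{sign}(w_j)$. Then
\[
\varphi(\xi)=1+\delta+\sum_jY_j,\qquad Y_j=w_j(\xi_j-\tilde a_j).
\]
Under the tilted law the $Y_j$ have mean zero, and $Y_j\le16$ by Eq.~\ref{eq:adm}. The inequality of \citet[Theorem 1]{Feige} states that a sum of independent nonnegative variables, each of mean at most $1$, is less than its mean plus $x>0$ with probability at least $\min\{x/(1+x),1/13\}$. We apply it to the variables $1-Y_j/16$ with $x=\delta/16$. The event $\varphi>1$ then has tilted probability at least $\delta/17$.

The logarithm of the likelihood ratio of the tilted to the original law is a sum of at most $C_0$ independent terms. Since $q\gamma\to0$, a Taylor expansion shows that under the tilted law each term has mean $(1+o(1))q\gamma^2/2$ and variance $(1+o(1))q\gamma^2$. Moreover
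\[
C_0q\gamma^2/2\le(1-6\delta)(1+\delta)^2\ln q\le(1-4\delta)\ln q .
\]
By Chebyshev's inequality, the likelihood ratio exceeds $q^{1-3\delta}$ with tilted probability $o(1)$. Under the original law, therefore, $\Pr(\varphi>1)\ge(\delta/17-o(1))q^{3\delta-1}$. As $\xi_i$ is independent of $\varphi(\xi)$, Eq.~\ref{eq:tail} follows for large $q$.

The weights may depend on the random patterns, so we need this event to occur for all admissible pairs together. We use the following form of the $\varepsilon$-net theorem \citep{HW,Blumer}. Suppose a family of events, each of probability above $\zeta$, cuts out at most $\Pi$ subsets of any $2n'$ points, and $\zeta n'\ge8$. Then $n'$ independent samples meet every event of the family, except with probability at most $2\Pi\,2^{-\zeta n'/2}$.

Affine half-spaces in $\R^{C_0}$ have VC dimension $C_0+1$. Choosing $i$ and a set containing the support of $w$, and then using Sauer's lemma, we may take
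\[
\Pi=N\binom N{C_0}\Big(\frac{2en'}{C_0+1}\Big)^{C_0+1},\qquad
\ln\Pi=O\big(T(q^\delta+\ln q)\ln q\big),
\]
where Eq.~\ref{eq:param} was used to bound $N$. This is negligible compared with $\zeta n'\ge\delta Tq^{2\delta}$. So with probability $1-o(1)$, every admissible pair has a random pattern with $\xi_i=0$ and $\varphi(\xi)>1$. By Eq.~\ref{eq:theta}, a stable neuron has no such pattern. Every stable neuron must then have more than $C_0$ inputs.

It remains to evaluate $I$. The number of active neurons in each pattern is binomial with parameters $N$ and $1/q$; for the algebraic patterns this is due to the constants $c_i$. Each neuron is active in $T$ algebraic patterns and in a binomial number, of mean $n'/q$, of random ones. By Chernoff's bound, with probability $1-o(1)$ all popularities and all active fractions lie between $(1-\delta)/q$ and $(1+\delta)/q$. For large $q$ this gives $I\le(1+2\delta)q^{-1}\ln q$, and also $p\le(1+2\delta)qT$. Hence
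\[
C_0+1\ge\frac{2(1-6\delta)}{(1+2\delta)^2}\,pI\ge(2-20\delta)\,pI .
\]
We have proved the following.

\begin{theorem}\label{th:lower}
For every $0<\delta\le1/20$ there is $q_0$ with the following property. Let $q\ge q_0$ be prime, let $m\ge17$ be odd, and let $p$ and $N$ be as in Eq.~\ref{eq:param}. Then there are $p$ patterns on $N$ neurons, with all popularities and active fractions between $(1-\delta)/q$ and $(1+\delta)/q$, such that in any network without self-couplings every stable neuron has at least $(2-20\delta)pI$ inputs.
\end{theorem}

As $q\to\infty$ these patterns are in the sparse limit of Eq.~\ref{eq:sparse}. The bound holds neuron by neuron, so it is unaffected by exempting or removing a small fraction of the network. One may send $m\to\infty$ first, at any fixed ratio $N/p\ge1$, which is the usual thermodynamic limit. One may also take $m=17$ and $N=\lfloor p^{1.1}\rfloor$, in which case $p\ln^4N\ll N$. The constant $2$ is thus optimal in both Theorem \ref{th:store} and Theorem \ref{th:retrieve}.

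\subsection{Connections fixed in advance}

A much simpler ensemble shows why the connections must be selected. Divide $p=\kappa n$ patterns into $\kappa$ categories of size $n$. Each neuron independently chooses a category uniformly at random. It is active in each pattern of that category independently with probability $1/2$, and silent in all other patterns. Keep $\kappa$ fixed and let $p,N\to\infty$ with $\ln N=o(p)$ and $\ln p=o(N)$. By Chernoff's bound, all popularities and active fractions converge to $a=1/(2\kappa)$, so that $I\to a\ln(e/a)$ in probability.

Suppose that neuron $i$ may use at most $(1/2-\varepsilon)p$ inputs, chosen independently of the patterns. With probability tending to one, at most $(1-\varepsilon)n/2$ of them belong to its own category. The others are silent throughout that category. We now use the counting argument of \citet{Cover}. Given the category of $i$ and the activity of its inputs, the number of responses that a threshold unit can produce on these $n$ patterns is at most
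\[
\sum_{l\le(1-\varepsilon)n/2+1}\binom nl=o(2^n),
\]
while the required response is uniform on $\{0,1\}^n$. This proves the following.

\begin{proposition}\label{pr:fixed}
Fix $\kappa$ and $\varepsilon>0$. In the category ensemble, if the allowed inputs of a neuron are chosen independently of the patterns and number at most $(1/2-\varepsilon)p$, then the probability that some weights and threshold make it stable tends to zero.
\end{proposition}

For $N\gg p$ and small $a$, fixed wiring therefore costs more than selected wiring by a factor of order at least $1/(a\ln(1/a))$.

The same argument shows that exceptional neurons cannot be avoided. Take $\lfloor p/3\rfloor$ neurons from the category ensemble, and let all the remaining neurons be copies of $\kappa$ further ones, one from each category. Each neuron of the first group has at most $p/3+\kappa$ distinct inputs available. With probability tending to one, all but $o(p)$ of this group are unstable in every network. The number of exceptions in Theorem \ref{th:store} is thus of the right order, and a statement about almost all neurons, valid for all patterns, requires $p\ll N$.

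\section{Discussion}

When neurons greatly outnumber patterns, the connectivity needed to store any set of memories is bounded in terms of popularities alone. In the sparse limit the bound is $C\simeq2pI$, and Theorem \ref{th:lower} shows that no smaller constant is valid for all patterns. For uniform sparseness, the worst-case capacity is
\[
\frac pC\simeq\frac1{2a\ln(1/a)}.
\]
This is the value computed by \citet{Gardner} for independent patterns and fixed wiring. To leading order, what is lost to the worst correlations equals what is gained by choosing the connections. A heavy tail of popularity, which is the obstacle to the unmodulated Hebbian rule of \citet{Kropff}, costs nothing beyond its contribution to $I$.

The results also delimit the law proposed in that work. With random wiring, a law $C\propto pI$ for exact stability cannot cover all distributions, whatever the learning rule, because a division into categories already violates it. With selected wiring it holds without any assumption of independence. Popularity then enters through the factors $g_i=\ln(e/a_i)$, which modulate the weights and the thresholds. The network of Theorem \ref{th:retrieve} resembles hub accounts of semantic memory \citep{Patterson}, although its hub is a sample of ordinary feature neurons and has no code of its own.

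Our networks are constructed with knowledge of all the patterns, and we do not claim that a one-shot Hebbian rule can find them. We leave open whether a local process of rewiring can reach the same bound, and whether retrieval from cues can be guaranteed with $O(p)$ exceptions in place of $O(p\ln^4N)$. The lower bound uses nearly equal popularities, so the worst case for a prescribed unequal distribution of popularity also remains to be determined.

\end{document}
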